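# The Exact Minimax Regret of Standard Auctions Against Myerson's Benchmark with Many I.I.D. Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without a prior can be compared with one who knows the buyers' values (the first-best benchmark) or with one who knows only their distribution (the second-best benchmark). For $n$ i.i.d. values in $[0,1]$ and dominant-strategy mechanisms, Anunrojwong, Balseiro and Besbes solved the first problem. A second-price auction with random reserve is optimal, and its regret tends to $0.2815$. For the second problem they proved a lower bound of $e^{-2}\approx0.1353$ and left the value open.

We solve the second problem, for all sufficiently large $n$, among *standard* mechanisms, which sell only to a highest bidder. The minimax regret is explicit and increases to $W\approx0.2308$. It is attained by offering the highest bidder a random price whose distribution depends on the second bid. In the large-market limit, second-price auctions with random reserve have regret above $0.239$, and the minimax regret over all dominant-strategy mechanisms stays strictly between $e^{-2}$ and $W$. If the values are only exchangeable and $(n-1)$-wise independent, the limit returns to $0.2815$.

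**Keywords:** prior-independent auctions, minimax regret, second-best benchmark, ironing, standard mechanisms.

## 1 Introduction

How much revenue does a seller lose by not knowing the distribution of her buyers' values? If she knew it, she would run the auction of Myerson (1981). Her worst-case shortfall from that auction is therefore a direct measure of what the prior is worth.

Anunrojwong, Balseiro and Besbes (2022), henceforth ABB, study a seller who knows only that values lie in $[0,1]$. Their benchmark is the highest value. For i.i.d. buyers they show that a second-price auction (SPA) with random reserve is minimax optimal among all dominant strategy incentive compatible (DSIC) mechanisms. They pose the comparison with Myerson's auction as an open problem and point out that it has no pure saddle point: Nature must randomize over distributions. Their results place the limiting regret between $0.1353$ and $0.2815$, and we know of no later improvement to either bound.

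This paper asks how far the lower bound can be raised. We impose no regularity on the distribution, so the benchmark may iron.

### 1.1 Summary of Main Contributions

Table 1 summarizes the results for i.i.d. values.

| Mechanism class | First-best (ABB) | Second-best (this paper) |
|---|---|---|
| SPA with random reserve | $0.2815$ | above $0.239$ |
| Standard | $0.2815$ | exactly $W=0.23079\ldots$ |
| All DSIC | $0.2815$ | strictly between $e^{-2}$ and $W$ |

*Table 1: Minimax regret as $n\to\infty$. Bounds apply to all limit points.*

**Standard mechanisms.** Theorem 1 gives a lower bound $W_n$ for every $n\ge2$ and an auction that attains it for all sufficiently large $n$. The limit is
$$W=\beta\, e^{-\beta-\beta/(1+\beta)},\qquad\text{where }\beta^3+\beta^2=1 .$$

**Separation of mechanism classes.** The three classes in Table 1 have the same value against the first-best. Against the second-best, their values are distinct in large markets (Theorem 2). In particular, the bound $e^{-2}$ is not tight, and an optimal mechanism must sometimes sell to a buyer who is not a highest bidder.

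**The role of full independence.** For exchangeable, $(n-1)$-wise independent values, the lower bound for all DSIC mechanisms rises to ABB's first-best value. Their auction is then optimal up to $n2^{1-n}$ (Theorem 3).

### 1.2 Related Work

The price density $1/p$ and the equal-revenue adversary come from the one-buyer problem of Bergemann and Schlag (2008). ABB obtain $e^{-2}$ by randomizing the upper point of a two-point distribution whose lower point is zero. We move the lower point into the interior and blur it.

Anunrojwong, Balseiro and Besbes (2023) and Anunrojwong (2026) study standard mechanisms and pooling against the first-best. The latter shows that, for one item, a random reserve is optimal among standard mechanisms. Its lower bound makes low bids uninformative by a reduction to relative ranks. We achieve a similar effect with a uniform distribution of random scale, a device from the secretary problem (see Ferguson 1989).

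The second-best benchmark has mostly been studied as a ratio, under shape restrictions. For regular distributions, random markups on the second bid beat the SPA (Fu et al. 2015). Exact solutions for two buyers appear in Allouah and Besbes (2020) and Hartline, Johnsen and Li (2020). Hartline and Johnsen (2024) derive lower bounds from mixtures of i.i.d. distributions. Gravin and Wang (2024) study limited independence when the marginals are known.

## 2 Problem Formulation

There is one item and there are $n\ge2$ buyers with values in $[0,1]$. We write $t$ and $s$ for the highest and second-highest values, and set $\gamma=1-1/n$.

**Seller's problem.** A mechanism $M=(x,p)$ is DSIC and ex post individually rational, and it may randomize. It is *standard* if $x_i(v)=0$ whenever $v_i<t$. Let $\mathrm{OPT}(F)$ be the largest expected revenue of any mechanism when values are i.i.d. from $F$, and let
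$$\mathrm{Reg}(M,F)=\mathrm{OPT}(F)-\mathrm{Rev}(M,F).$$
We study $\inf_M\sup_F\mathrm{Reg}(M,F)$, where $F$ ranges over all distributions on $[0,1]$. We denote it by $V_n^{\rm all}$, $V_n^{\rm std}$ or $V_n^{\rm SPA}$ when $M$ ranges over all mechanisms, standard mechanisms, or SPAs with a common random reserve independent of the bids.

Without loss of generality a buyer with value zero pays nothing. Given the rival bids, each buyer then faces a random posted price.

**The benchmark.** The *grid auction* with levels $0<\ell_1<\dots<\ell_k$ discards bids below $\ell_1$ and rounds the others down to a level. It sells to a uniformly chosen highest rounded bidder at his critical bid. Its expected revenue is:

- $\ell_1$ if only one bid survives;
- $\ell_j$ if the top rounded bids tie at $\ell_j$;
- $\ell_j+\frac{K}{K+1}(\ell_{j+1}-\ell_j)$ if the top rounded bid is unique and the next $K\geq 1$ tie at $\ell_j$.

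We use Myerson's theorem in the following form (Myerson 1981; Hartline 2020, Ch. 3; see Monteiro and Svaiter 2010 for general distributions). Let $\bar R$ be the least nondecreasing concave majorant of the revenue curve $z\mapsto zF^{-1}(1-z)$. Then
$$\mathrm{OPT}(F)=\int_0^1\bar R(z)\,n(n-1)(1-z)^{n-2}\,dz .$$
If $F$ has finite support, some grid auction with levels in the support is optimal. The formula implies that, for $\varepsilon\ge0$,
$$\mathrm{OPT}(F)\le \mathrm{OPT}(F')+\varepsilon\quad\text{if $v\sim F$ and $v'\sim F'$ can be coupled with } v\le v'+\varepsilon. \tag{1}$$

## 3 Analysis of Minimax Regret for Standard Mechanisms

Define
$$W_n=\gamma\,\max_{\beta>0}\ \beta\,(1+\beta/n)^{-n}e^{-\beta/(1+\beta)} .$$
The maximizer $\beta_n$ solves the first-order condition
$$\frac{\beta}{1+\beta/n}+\frac{\beta}{(1+\beta)^2}=1, \tag{2}$$
whose left side is increasing. With $\xi=\beta_n/(1+\beta_n)$, put
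$$y^*=e^{-\xi},\quad a^*=\xi y^*,\quad h^*=\xi^2y^*,\quad c=y^*-a^*,\quad m=c+h^*,\quad \sigma=1-m .$$
Then $m=e^{-\xi}(1-\xi+\xi^2)\in(1/e,1)$. As $n\to\infty$, equation (2) becomes $\beta^3+\beta^2=1$, so $W_n\to W$, and the constants have the following limits.

| $\beta_n$ | $y^*$ | $a^*$ | $h^*$ | $c$ | $m$ | $\sigma$ |
|---|---|---|---|---|---|---|
| 0.75488 | 0.65041 | 0.27978 | 0.12035 | 0.37063 | 0.49098 | 0.50902 |

Let $y:[0,\sigma]\to[m,1]$ be the inverse of the increasing map $y\mapsto(y-m)/(1+\ln y)$. Set $y(s)=1$ for $s\ge\sigma$.

**Definition 1.** The *capped auction* $\mathrm{CAP}$ makes one offer to the highest bidder, with ties broken by index. The price equals $s$ with probability $1+\gamma\ln y(s)$. The remaining probability has density $\gamma/p$ on $[y(s),1]$.

The price is at least $s$ and does not depend on the recipient's bid. Hence $\mathrm{CAP}$ is DSIC and standard.

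**Theorem 1 (Optimal standard mechanism).** *For every $n\ge2$, $V_n^{\rm std}\ge W_n$. For all sufficiently large $n$, $V_n^{\rm std}=W_n$, and $\mathrm{CAP}$ attains this value.*

**Remark on the value of competition.** The sequence $W_n$ is strictly increasing. Indeed, (2) gives $\beta_n<\sqrt2$, and the logarithmic derivative of $\gamma(1+\beta/n)^{-n}$ in $n$ exceeds $(1-\beta^2/2)/n^2$. In large markets, more buyers therefore raise the regret of the best standard auction, whereas they lower ABB's first-best regret.

### 3.1 Key Ideas for the Proof of Theorem 1

Nature puts most buyers in a narrow cluster near $a^*$ and the rest at a random high value. Myerson's auction irons the cluster. It sells near $a^*$ when no high buyer appears, and still charges a lone high buyer almost his value. A standard auction has to trade these two sales against each other. Randomizing the width of the cluster prevents the seller from learning which is more likely.

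For the upper bound, the revenue of $\mathrm{CAP}$ is monotone in the bids, so we may collapse each ironed interval to a point. The regret then becomes an integral over the gaps between these points. We single out one gap. When it resembles the gap in Nature's construction, we bound the regret by $W_n$ exactly. In all other cases a Poisson approximation gives a bound below $0.23$.

### 3.2 Regret of the Capped Auction

Let $h(r)=-r\ln y(r)$. The next lemma is proved in Appendix A.

**Lemma 1.** *On $[0,\sigma]$, $y(r)=m+r-h(r)$. The function $h$ is nonnegative, vanishes at $0$ and on $[\sigma,1]$, and has its unique maximum $h^*$ at $a^*$, where $y(a^*)=y^*$. For large $n$, $y$ is convex on $[0,\sigma]$ and $y'\le1/m$.*

The expected revenue of $\mathrm{CAP}$ at a bid profile is
$$s-\gamma h(s)+\gamma\,(t-y(s))^+=\frac sn+\gamma\max\{s-h(s),\,t-m\}. \tag{3}$$
This is nondecreasing in every bid, since $s-h(s)=y(s)-m$ on $[0,\sigma]$.

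Call $F$ *reduced* if it is supported on $\{0,\ell_1,\dots,\ell_k\}$, each $\ell_j$ has positive mass, and the grid auction with these levels is optimal for $F$.

It suffices to bound the regret on reduced distributions. Given any $F$, round values down to multiples of $\varepsilon$. Then round them down to zero or a level of an optimal grid auction. By (1), the first step lowers $\mathrm{OPT}$ by at most $\varepsilon$. The second step preserves the grid auction's revenue, and by (1) it cannot raise $\mathrm{OPT}$. Neither step raises (3).

For reduced $F$, the *cells* are $[0,\ell_1),[\ell_1,\ell_2),\dots,[\ell_k,1]$. The *tail* $q(v)=n(1-F(v))$ is constant on each cell. Exactly one value exceeds $v$ with probability $B(v)=q(v)F(v)^{n-1}$. Define the decreasing function
$$\kappa(\rho)=1-\frac{\rho+\rho^2+\dots+\rho^{n-1}}{n-1}.$$
Summing the series gives $\kappa(\gamma)=\gamma^{n-1}$.

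Set $w=B/\gamma$ on the first cell. On every other cell set $w=B\kappa(\rho)$, where $\rho$ is the value of $F$ on the preceding cell divided by its value on this one.

**Proposition 1.** *For reduced $F$, $\mathrm{Reg}(\mathrm{CAP},F)=\gamma J$, where*
$$J=\mathbb E\,h(s)+\int_0^1w(v)\,dv-\int_0^\sigma y'(r)\,q(y(r))\,F(r)^{n-1}\,dr. \tag{4}$$

*Proof.* Condition on exactly one value exceeding $\ell_j$. The number $K$ of values equal to $\ell_j$ is binomial with parameters $n-1$ and $1-\rho$, so
$$\mathbb E\frac K{K+1}=1-\frac{1+\rho+\dots+\rho^{n-1}}n=\gamma\kappa(\rho).$$
The revenue formula for grid auctions gives $\mathrm{OPT}(F)=\mathbb E s+\gamma\int_0^1w$. Now subtract the expectation of (3), using
$$\mathbb E(t-y(s))^+=\int_0^\sigma y'(r)\Pr(s\le r,\ t>y(r))\,dr .$$
Since $y(r)>r$, the probability equals $q(y(r))F(r)^{n-1}$. ∎

### 3.3 Proof of Theorem 1

**Step 1 (Nature's guarantee).** Fix $n\ge2$ and a small $\varepsilon>0$. Nature independently draws

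- a high value $b\in[y^*,1]$ with $\Pr(b\ge p)=y^*/p$ for $p\in[y^*,1]$, and
- a width $\theta\in(0,\varepsilon]$ with density proportional to $\theta^{\varepsilon-1}$.

Given $(b,\theta)$, values are i.i.d. Each equals $b$ with probability $\pi=\beta_n/(n+\beta_n)$ and is otherwise uniform on $[a^*,a^*+\theta]$.

Let $P_0,P_1,P_2$ be the probabilities of zero, one, and at least two high values. Then $P_0=(1+\beta_n/n)^{-n}$ and $P_1=\beta_nP_0$. The grid auction with levels $a^*$ and $b$ shows that
$$\mathrm{OPT}\ge P_0a^*+P_1\big(a^*+\gamma(b-a^*)\big)+P_2b. \tag{5}$$

Fix a standard mechanism. With two or more high values it earns at most $b$. Otherwise it collects only from buyers whose rivals are all low.

Consider such a buyer, and condition on his rivals' values, the largest being $a^*+z$. The posterior density of $\theta$ is proportional to $\theta^{\varepsilon-n}$ on $[z,\varepsilon]$. If he is low, he beats his rivals with probability $\mathbb E[1-z/\theta]$. Removing the upper truncation of $\theta$ can only increase this probability, and makes it $1/(n-\varepsilon)$.

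Because the mechanism is standard, his price is at least $a^*+z$. A price above $a^*+\varepsilon$ earns at most $\pi y^*$. Any other admissible price earns at most
$$(a^*+\varepsilon)\Big(\pi+\frac{1-\pi}{n-\varepsilon}\Big)=\pi a^*\Big(1+\frac1{\beta_n}\Big)+O(\varepsilon)=\pi y^*+O(\varepsilon).$$
Summing over buyers, expected revenue is at most $P_1y^*+P_2\mathbb Eb+O(\varepsilon)$.

We have $P_0a^*=P_1(y^*-a^*)$ and $\mathbb Eb=y^*(1+\xi)=y^*+a^*$. By (5), the expected regret is at least
$$\gamma P_1(\mathbb Eb-a^*)-O(\varepsilon)=\gamma P_1y^*-O(\varepsilon)=W_n-O(\varepsilon).$$
Letting $\varepsilon\downarrow0$ gives $V_n^{\rm std}\ge W_n$.

**Step 2 (Seller's guarantee).** Let $F$ be reduced. Its *main cell* is the first cell with tail at most $5$. Denote the endpoints of this cell by $a$ and $b$, and its tail by $\tau$. If $a>0$, let $Q>5$ be the tail of the preceding cell, and set
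$$D=1-\kappa(1-Q/n)=\frac{(1-Q/n)\big(1-(1-Q/n)^{n-1}\big)}{\gamma Q}\ \ge0 .$$

We show that, for large $n$, either $J\le0.23$ or
$$\tau\le1,\qquad 0<a<\sigma,\qquad J\le W_n/\gamma-0.01D-0.3\,(h^*-h(a)). \tag{6}$$
Since $W_n\to W>0.23$, this proves the theorem. All $o(1)$ terms are uniform in $F$.

*Case 1: $\tau>1$ or $a\ge\sigma$.* Appendix B gives $J\le0.229+o(1)$.

*Case 2: $\tau\le1$ and $b<\sigma$.* Appendix B gives $J\le0.219+o(1)$.

*Case 3: $\tau\le1$ and $a<\sigma\le b$.* Suppose first that $a>0$. For $r\in[a,\sigma)$ we claim that
$$w(y(r))\le q(y(r))F(r)^{n-1}. \tag{7}$$
If $y(r)$ lies in the main cell, this says $w\le B$. Otherwise the cell of $y(r)$ has $\rho\ge F(r)/F(y(r))\ge\gamma$. Hence
$$\kappa(\rho)\le\kappa(\gamma)=\gamma^{n-1}\le\big(F(r)/F(y(r))\big)^{n-1},$$
which gives (7). The last integral in (4) therefore covers the part of $\int w$ above $y(a)$, and
$$J\le\mathbb E\,h(s)+\int_0^{y(a)}w .$$
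If $a=0$, the same bound holds up to $O(1/n)$. In that case $h(s)=0$ almost surely, so $J\le m/e+o(1)<0.23$. We now assume $a>0$.

Write $G_x=(1-x/n)^n$ and $B_x=x(1-x/n)^{n-1}$. The function $B_x$ increases on $[0,1]$ and decreases afterwards. Thus $w\le B_Q/\gamma$ on $[0,a)$.

The main cell has ratio $\rho_a=(1-Q/n)/(1-\tau/n)\le\gamma$, while later cells have $\rho\ge\gamma$. Also $\rho_a\ge1-Q/n$. Therefore, on $[a,1]$,
$$w\le B_\tau\kappa(\rho_a)\le B_\tau(1-D).$$

Put $\Delta=h^*-h(a)$, so that $y(a)-a=c+\Delta$. Since $h(s)=0$ whenever $s>a$,
$$\mathbb E\,h(s)\le h^*(G_\tau+B_\tau)-\Delta\,(G_\tau+B_\tau-G_Q-B_Q).$$
Combining these bounds,
$$J\le\big(h^*G_\tau+mB_\tau\big)-cB_\tau D+\frac{\sigma B_Q}\gamma-\Delta\,(G_\tau-G_Q-B_Q). \tag{8}$$
The last bracket is at least $e^{-1}-6e^{-5}-o(1)>0.3$.

If $\tau\le0.4$, then (8) gives
$$J\le e^{-0.4}(h^*+0.4m)+5e^{-5}\sigma+o(1)\le0.2295+o(1).$$

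If $\tau\in[0.4,1]$, then $cB_\tau\ge0.099$ for large $n$, whereas
$$\frac{\sigma B_Q}{\gamma}=\sigma D\,\frac{Q^2(1-Q/n)^{n-2}}{1-(1-Q/n)^{n-1}}\le\sigma D\Big(\frac{25}{e^5-1}+o(1)\Big)\le0.087D .$$

It remains to bound the first bracket of (8). With $\beta=\tau/(1-\tau/n)$, it equals $(1+\beta/n)^{-n}(h^*+m\beta)$. The derivative in $\beta$ has the sign of the decreasing function $m(1+\beta/n)-(h^*+m\beta)$. The definitions and (2) give
$$h^*+m\beta_n=\beta_ny^*=m(1+\beta_n/n).$$
So the bracket is largest at $\beta_n$, where it equals $W_n/\gamma$. This proves (6). ∎

## 4 Minimax Regret under Other Mechanism and Distribution Classes

### 4.1 Second-Price Auctions and All DSIC Mechanisms

**Theorem 2.** *For i.i.d. values in $[0,1]$,*
$$e^{-2}<\liminf_nV_n^{\rm all}\le\limsup_nV_n^{\rm all}<W<0.239<\liminf_nV_n^{\rm SPA}.$$

The proof is in Appendix C. A reserve drawn before the bids cannot adapt to the location of the cluster, so Nature gains by randomizing that location. An unrestricted seller gains by occasionally pooling the cluster, which (6) shows is present in every nearly worst reduced distribution.

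### 4.2 $(n-1)$-wise Independent Valuations

Let $R_n$ be the first-best minimax regret for i.i.d. values. We use the following facts from ABB (Theorem 1 and its proof, Proposition 1 and Corollary 2).

- $R_n\to0.28149\ldots$, and $R_n=\mathbb E_{F^*}t-\mathrm{OPT}(F^*)$ for some marginal $F^*$.
- The value $R_n$ is attained by an SPA whose reserve distribution $\Phi$ has a density with $0\le v\Phi'(v)\le1$.
- Under any joint distribution, the first-best regret of this SPA is
$$\int_0^1\Big[(1-v\Phi'-\Phi)\Pr(t>v)+\Phi\Pr(s\le v<t)\Big]dv. \tag{9}$$

For a joint distribution, $\mathrm{OPT}$ still denotes the best DSIC, ex post individually rational revenue.

**Theorem 3.** *Let $n\ge2$, and let Nature choose any exchangeable distribution on $[0,1]^n$ under which every $n-1$ values are independent. The second-best minimax regret over all DSIC mechanisms lies in $[R_n,\ R_n+n2^{1-n}]$. ABB's auction achieves the upper bound.*

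*Proof.* For the lower bound, let $g(z)=(1-\varepsilon)(F^*)^{-1}(z)+\varepsilon z$, which is strictly increasing. For $\theta\in[0,1)$, draw $U$ uniformly from $\{U\in[0,1)^n:\sum_iU_i\equiv\theta \bmod 1\}$ and set $v_i=g(U_i)$. This distribution is admissible.

A seller who knows $\theta$ can compute each value from the others. She offers the highest bidder the larger of his computed value and $s$, and earns $\mathbb Et$.

If $\theta$ is uniform and unknown, the values are i.i.d. and can be coupled within $\varepsilon$ of draws from $F^*$. By (1), a fixed mechanism earns at most $\mathrm{OPT}(F^*)+\varepsilon$ on average. Its average regret is thus at least $R_n-2\varepsilon$.

For the upper bound, fix $v$ and let $\varphi=\Pr(v_1\le v)$. By $(n-1)$-wise independence there is an $\eta$ such that, for each set of $j$ buyers, exactly those buyers exceed $v$ with probability
$$\varphi^{n-j}(1-\varphi)^j+(-1)^j\eta .$$
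Nonnegativity at $j=0,1,n-1,n$ gives $|\eta|\le\min(\varphi,1-\varphi)^{n-1}\le2^{1-n}$. The integrand in (9) differs from its i.i.d. value by $|\eta|\,(1-v\Phi'+(n-1)\Phi)\le n2^{1-n}$. Finally, second-best regret never exceeds first-best regret. ∎

## 5 Conclusion

For sufficiently many i.i.d. buyers, the best standard auction loses exactly $W_n$ against Myerson's auction in the worst case. Random reserves lose more, and pooling can lose less.

Two questions remain. We have not computed how large $n$ must be for equality in Theorem 1. We have also not determined $V_n^{\rm all}$: our proofs separate its limit points from $e^{-2}$ and $W$ without quantifying the gaps.

## References

- Allouah, A., and O. Besbes (2020). Prior-independent optimal auctions. *Management Science*.
- Anunrojwong, J. (2026). Robust multi-unit auctions. arXiv:2612.43099.
- Anunrojwong, J., S. Balseiro and O. Besbes (2022). On the robustness of second-price auctions in prior-independent mechanism design. arXiv:2204.10478.
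- Anunrojwong, J., S. Balseiro and O. Besbes (2023). Robust auction design with support information. arXiv:2305.09065.
- Bergemann, D., and K. Schlag (2008). Pricing without priors. *Journal of the European Economic Association*.
- Ferguson, T. (1989). Who solved the secretary problem? *Statistical Science*.
- Fu, H., N. Immorlica, B. Lucier and P. Strack (2015). Randomization beats second price as a prior-independent auction. *EC*.
- Gravin, N., and Z. Wang (2024). On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547.
- Hartline, J. (2020). *Mechanism Design and Approximation*. Book manuscript.
- Hartline, J., and A. Johnsen (2024). Equivocal blends: prior independent lower bounds. *ITCS*.
- Hartline, J., A. Johnsen and Y. Li (2020). Benchmark design and prior-independent optimization. *FOCS*.
- Monteiro, P., and B. Svaiter (2010). Optimal auction with a general distribution: virtual valuation without densities. *Journal of Mathematical Economics*.
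- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.

## Appendix A: Proof of Lemma 1

Write $L=\ln y$. The map $y\mapsto(y-m)/(1+L)$ has derivative $(L+m/y)/(1+L)^2$. This is positive on $[m,1]$, because $L+m/y\ge1+\ln m>0$. The relation $r(1+L)=y-m$ gives
$$y=m+r-h,\qquad y'=1-h'=\frac{(1+L)^2}{L+m/y}.$$
Thus $h'=0$ exactly when $y(1+L+L^2)=m$. The left side has derivative $(1+L)(2+L)>0$, so the only solution is $y^*$. It corresponds to $r=a^*$ and $h=h^*$. Since $h\ge0$ vanishes at both endpoints, this is its unique maximum. In particular $y-r\ge c$.

Finally,
$$\frac{d\ln y'}{dL}=\frac1{1+L}\Big(2-\frac{y-m}{y-r}\Big).$$
This is positive for large $n$, because $y-m\le\sigma<2c$. So $y$ is convex and $y'\le y'(\sigma)=1/m$. ∎

## Appendix B: Cases 1 and 2 of Section 3.3

**Poisson approximation.** Let
$$\psi(\mu)=1-\frac{1-e^{-\mu}}\mu=\int_0^1(1-e^{-\mu z})\,dz .$$
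This function is increasing and concave. It satisfies $\psi(\mu)\le\mu/2$, $\psi(1)=1/e$ and $\psi'(1)=1-2/e$.

On a cell with tail $x$, preceded by a cell with tail $x'$,
$$\gamma w=x\Big[(1-x/n)^{n-1}-\frac1{x'-x}\int_x^{x'}(1-z/n)^{n-1}dz\Big].$$
Also $\sup_{0\le z\le n}(1+z)\,|(1-z/n)^{n-1}-e^{-z}|\to0$. At a uniform cost of $o(1)$, we may therefore replace $F^n$ and $F^{n-1}$ by $G=e^{-q}$ and take
$$B=qe^{-q},\qquad w=xe^{-x}\psi(x'-x),$$
with $x'=\infty$ on the first cell. These expressions are used throughout this appendix.

Write $u=y'(r)$ and $d(r)=w(y(r))-q(y(r))G(r)$. Since $h(0)=h(\sigma)=0$,
$$\mathbb E\,h(s)=-\int_0^\sigma h'(r)\Pr(s\le r)\,dr .$$
Define $r_0$ by $y(r_0)=\sigma$. In (4), substitute $v=y(r)$ in $\int_\sigma^1w$ and drop the part of the last integral below $r_0$. This gives
$$J\le\int_0^\sigma\Psi\,dr+o(1),\qquad\Psi=(u-1)(G+B)+w+u\,d\,\mathbf 1_{r>r_0}.$$
Because $w\le B$,
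$$\Psi\le(u-1)G+u\,(B+d\,\mathbf 1_{r>r_0}). \tag{10}$$

**Lemma 2.** *Always $B+d\le1/e$. If $q(r)\le1$, then $d(r)\le0$.*

*Proof.* Note that $B\le1/e$. If $r$ and $y(r)$ share a cell, then $d\le0$. Otherwise put $x=q(y(r))$ and $\mu=q(r)-x$. The cell preceding that of $y(r)$ has tail at most $q(r)$, so
$$d\le xe^{-x}\big(\psi(\mu)-e^{-\mu}\big).$$
This is nonpositive when $\mu\le1$.

For $\mu\ge1$ we claim that $\mu e^{-\mu}\le\psi\ln(1/\psi)$, where $\psi=\psi(\mu)$. Given the claim, with $z=x-\ln\psi$,
$$B+d\le e^{-x}(\mu e^{-\mu}+x\psi)\le ze^{-z}\le1/e .$$

To prove the claim, first let $\mu=1+\delta$ with $\delta\in[0,1]$. By concavity, $\vartheta=e\psi$ lies in $[1,1+(e-2)\delta]$. Hence
$$e\psi\ln(1/\psi)=\vartheta(1-\ln\vartheta)\ge1-\tfrac12(\vartheta-1)^2\ge1-0.26\,\delta^2 .$$
On the other hand,
$$\mu e^{1-\mu}=1-\delta^2\int_0^1ze^{-\delta z}dz\le1-(1-2/e)\delta^2\le1-0.26\,\delta^2 .$$
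For $\mu\ge2$, the inequality $\ln(1/\psi)\ge2(1-\psi)/(1+\psi)$ gives
$$\frac{\psi\ln(1/\psi)}{1-\psi}\ge\frac{2\psi(2)}{1+\psi(2)}>0.7>\frac4{e^2-1}\ge\frac{\mu^2}{e^\mu-1}=\frac{\mu e^{-\mu}}{1-\psi}.\qquad∎$$

**Constants.** All constants are continuous in $m$ and the numerical estimates have slack, so we evaluate them at the limiting value of $m$. By Lemma 1, $u$ is increasing, equals $1$ at $a^*$, and is below $2.04$. Appendix A gives the following values.

| Point | $y$ | $r$ | $u$ |
|---|---|---|---|
| $r_0$ | $\sigma$ | 0.0556 | 0.3645 |
| $r_1$ | 0.56 | 0.1643 | 0.5946 |
| $r_2$ | 0.85 | 0.4287 | 1.6897 |

We also use
$$\max_{q\ge0}e^{-q}(\alpha+\lambda q)=\lambda e^{\alpha/\lambda-1}\qquad(\lambda>0,\ \alpha\le\lambda). \tag{11}$$
In particular, $(u-1)G+uB\le ue^{-1/u}$.

**Case 1 ($\tau>1$ or $a\ge\sigma$).** On $[0,r_0]$, (10) gives $\Psi\le ue^{-1/u}\le0.065u$. The integral is at most $0.065(\sigma-m)<0.0012$.

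On $(r_0,a^*]$, (10) and Lemma 2 give $\Psi\le u/e$.

Now let $r>a^*$. If $q(r)>1$, the same two facts give $\Psi\le(2u-1)/e$. If $q(r)\le1$, then $r$ lies beyond the main cell. So $w\le\psi(5)B\le0.802B$ and $d\le0$. By (11),
$$\Psi-\frac{2u-1}e\le(u-0.198)\exp\Big(-\frac{0.802}{u-0.198}\Big)-\frac{2u-1}e .$$
The right side is convex in $u$. It is negative at $u=1$ and $u=1.7$, and below $0.059$ at $u=2.04$. It is therefore at most $0.18(u-1.7)^+$. Moreover,
$$\int_0^\sigma(u-1.7)^+dr\le\int_{r_2}^\sigma(u-1.689)\,dr=0.15-1.689(\sigma-r_2)<0.0144 .$$
Since $\int_{r_0}^\sigma u\,dr=m$ and $\int_{a^*}^\sigma(u-1)\,dr=h^*$,
$$\int_0^\sigma\Psi\le0.0012+\frac{m+h^*}e+0.0026<0.229 .$$

**Case 2 ($\tau\le1$ and $b<\sigma$).** For $r<a$ we have $q(r)>5$, so $G\le e^{-5}$ and $B\le0.034$. If also $r>r_0$, then $y(r)>\sigma>b$, and
$$d\le w(y(r))\le\max_{0\le x\le1}\tfrac12x(1-x)e^{-x}<0.081 .$$
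So $\Psi\le(u-1)^+e^{-5}+0.115u$ for $r<a$.

For $r\ge a$ we have $q(r)\le1$. Hence $G\ge B$, $d\le0$ and $\Psi\le(u-1)G+uB$.

On $[0,a^*]$, where $u\le1$, these bounds give $\Psi\le\max\{0.115u,\,(2u-1)/e\}$. This is at most $0.118u$ below $r_1$ and equals $(2u-1)/e$ above $r_1$. Thus
$$\int_0^{a^*}\Psi\le0.118(0.56-m)+\frac{2(y^*-0.56)-(a^*-r_1)}e<0.0323 .$$

On $[a^*,\sigma]$ both bounds are at most $ue^{-1/u}$. By convexity, $ue^{-1/u}\le1/e+0.85(u-1)$ on $[1,2.04]$. Thus
$$\int_{a^*}^\sigma\Psi\le\frac{\sigma-a^*}e+0.85h^*<0.1867 .$$
The total is below $0.219$. ∎

## Appendix C: Proof of Theorem 2

**Random reserves.** Nature draws $a$ uniformly from $[0,\frac12]$. Independently, she draws $b\in[\frac12,1]$ with $\Pr(b\ge r)=(2r)^{-\alpha}$ on that interval, where $\alpha=1/(e-1)$. Each value is $b$ with probability $1/n$ and $a$ otherwise.

The grid auction with levels $a$ and $b$ earns $a/e+(1-1/e)b-o(1)$. Uniformly in $r\in[0,1]$, the expected revenue of reserve $r$ tends to
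$$\tfrac1e\,\mathbb E[a;\,a\ge r]+\tfrac1e\,\mathbb E[\max(a,r);\,b\ge r]+(1-\tfrac2e)\,\mathbb E[b;\,b\ge r].$$
This function is continuous on $[0,1]$. Its derivative is $(-2r+2r)/e=0$ below $\frac12$ and $(2r)^{-\alpha}(1-(e-1)\alpha)/e=0$ above $\frac12$. Every reserve therefore has the same limiting expected regret as $r=0$, namely
$$\frac{\mathbb Eb-\mathbb Ea}e=\frac1e\Big(\frac{2^{-\alpha}-\alpha/2}{1-\alpha}-\frac14\Big)=0.2398\ldots$$

**Pooling beats $W$.** We adapt the pooling auction of Anunrojwong, Balseiro and Besbes (2023). Mechanism $P$ draws $Z$ with density $1/z$ on $[1/e,1]$ and runs the grid auction with levels $\frac14$ and $\frac14+\frac34Z$. If $K$ bids are at least $\frac14$, its expected revenue is at least
$$\Lambda=\tfrac14+\big(1-\tfrac1K\big)\big(t-\tfrac14-\tfrac3{4e}\big)^+$$
for $K\ge1$. Set $\Lambda=0$ for $K=0$. Then $\Lambda$ is nondecreasing in the bids, and
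$$t-\Lambda\le\min\big\{(t-\tfrac14)^+,\ \tfrac3{4e}\big\}+\tfrac2{K+1}.$$

By Step 2 and Lemma 1, there is a $\delta>0$ with the following property for all large $n$. Every reduced $F$ with $\mathrm{Reg}(\mathrm{CAP},F)>W_n-\delta$ satisfies (6), with $a\in[0.25,0.3]$ and $Q\ge100$.

For such $F$, we have $\Pr(t\le a)\ge\gamma^n$. Also $K$ dominates a binomial variable with mean $Q$, so $\mathbb E\frac1{K+1}\le1/Q$. Hence
$$\mathrm{OPT}(F)-\mathbb E\Lambda\le\mathbb E(t-\Lambda)\le\frac{0.05}e+\Big(1-\frac1e\Big)\frac3{4e}+0.02+o(1)<0.22 .$$

Run $P$ with probability $\delta/2$ and $\mathrm{CAP}$ otherwise, and credit $P$ with revenue $\Lambda$ only. The regret is at most $W_n-\frac\delta2(W_n-0.22)$ on the distributions just described. It is at most $W_n-\delta/2$ on all other reduced distributions. The credited revenue is monotone, so the reduction in Section 3.2 extends the larger of these bounds to every $F$. Hence $\limsup V_n^{\rm all}<W$.

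**The bound $e^{-2}$ is not tight.** Suppose that, along a subsequence, some mechanisms have worst-case regret at most $e^{-2}+o(1)$. By randomly permuting the buyers we may take them to be symmetric. Let $T(z)$ and $T(z,z')$ be the revenue when the indicated values are the only nonzero ones. Let $x(z,z')$ be the allocation to $z$ when $z'$ is his only nonzero rival.

Put mass $1/n$ at $z$ and the rest at zero, and compare with the posted price $z$. Uniformly in $z$,
$$\big(z-T(z)-\tfrac1e\big)+\tfrac12\big(z-T(z,z)\big)\le o(1).$$
Now draw $z\in[1/e,1]$ with $\Pr(z\ge p)=1/(ep)$. The first bracket has nonnegative mean, since $\mathbb Ez=2/e$ and $\mathbb ET(z)\le1/e$. The second bracket is nonnegative. Therefore both tend to zero in $L^1$.

We can thus choose $a=a_n\in[1/e,0.38]$ with $T(a)\le0.013$ and $T(a,a)=a-o(1)$. Since $T(a,a)\le2a\,x(a,a)$, we get $x(a,a)\ge\frac12-o(1)$.

Let $b$ be $z$ conditioned on $z\ge0.6$, so that $\mathbb Eb>0.906$. A buyer whose only nonzero rival is $a$ faces a price of at most $a$ with probability at least $\frac12-o(1)$. No price earns more than $0.6$ from $b$. So the expected payment of $b$ against $a$ is at most $0.49+o(1)$.

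Incentive compatibility at the profile $(b,b)$ gives $2(b-a)\,x(a,b)\le b-T(b,b)$. So the expected payment of $a$ against $b$ is $o(1)$. For large $n$, therefore,
$$\mathbb E\big[b-T(a,b)-T(a)\big]\ge0.4 .$$

Finally, put mass $1/n$ at $b$, mass $\lambda/n$ at $a$, and the rest at zero. Compare with the posted price $b$. The mechanism can earn more than this price only when $b$ is absent, and two or more values equal $a$ with probability at most $\lambda^2/2$. The profiles whose nonzero values are $(b)$, $(a)$ and $(a,b)$ then show that the expected regret is at least
$$e^{-1-\lambda}\big(e^{-1}+0.4\lambda\big)-\lambda^2/2-o(1).$$
Since $0.4>1/e$, the limit exceeds $e^{-2}$ for a small fixed $\lambda>0$. This is a contradiction. ∎
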